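# Scheduling Splittable Jobs with Heterogeneous Setup Times below the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job can often be divided among several machines, provided that each of them first pays a setup time. When setup and processing times depend on both the job and the machine, the best known makespan guarantee has been $1+\phi$ since 2014, where $\phi$ is the golden ratio. This factor is tight for the machine configuration LP, and it was left open whether a job configuration LP does better. We show that it does. We give a randomized polynomial-time algorithm whose ratio is below $1+\phi$ by a very small absolute constant, and the same bound holds for the integrality gap. The algorithm resembles a two-stage scheduler designed for bandit learning over erasure channels. Most of the work follows an LP solution, and the remainder is split over machines with small setups.

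## I. INTRODUCTION

Splitting a task shortens it, but every participating machine has to be prepared. Hanna, Karakas, Yang and Fragouli [1] meet this trade-off in multi-agent bandit learning. An agent behind an erasure channel must be sent an action repeatedly before its rewards can be trusted, and these repetitions act as a setup time. Their scheduler has two stages. It first keeps actions whole as far as an LP bound allows. It then splits the few remaining actions over the half of the agents with the smallest setups. Randomization keeps the overhead from concentrating on one action.

We study the same trade-off in a problem in approximation algorithms that [1] does not consider: makespan minimization for splittable jobs with setups on *unrelated* machines. Correa et al. [2] gave a $(1+\phi)$-approximation and proved that beating $e/(e-1)$ is NP-hard. They also showed that both their LP and the machine configuration LP have integrality gap $1+\phi$. They proposed a job configuration LP as a route to a better algorithm and left its strength open. To our knowledge, the factor has not been improved since.

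We prove two results.

- The job configuration LP has integrality gap at most $1+\phi-10^{-62}$.
- There is a $(1+\phi-10^{-63})$-approximation that runs in expected polynomial time.

Thus the golden ratio is not the limit for this problem. The constants are not optimized and the gain has no practical value, so we report no experiments. We do not decide whether a factor of 2 is possible.

**Related Work.** With zero processing times, the problem is classical unrelated machine scheduling, which has a 2-approximation [3]. Identical machines admit an approximation scheme [4]. Malleable jobs, whose parts must run simultaneously, form a different model [5], [6].

Our base costs and the threshold rule behind our first stage come from [2]. We also use the forest rounding of [3] and sorted batches as in [7]. Our pools resemble the clusters of Bansal and Sviridenko [8]. Charging a conflict to the side it costs less is related to the treatment of small and large configurations in [9]. Lemma 5 is a partial resampling argument in the style of [10], [11], which we prove for completeness.

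**Paper Organization.** Section II states the model, Section III describes the algorithm, Section IV analyzes it, and Section V concludes. Full proofs are in the appendices.

## II. PROBLEM FORMULATION

### A. Splittable Jobs with Setups

There are $K$ jobs and $M$ machines. Each allowed machine-job pair $e=(m,k)$, called an *edge*, has a setup time $\alpha_e\ge0$ and a processing time $p_e\ge0$. Running a fraction $x>0$ of job $k$ on machine $m$ takes time $\alpha_e+p_ex$. The fractions of each job must sum to at least one; any excess can be trimmed. The makespan is the largest total time on a machine.

### B. The Job Configuration LP

For a target $T$, a *configuration* of a job is a way of splitting it in which every part takes time at most $T$. The relaxation $\mathrm{CLP}(T)$ of [2] asks for a distribution over configurations for each job, such that every machine has expected load at most $T$.

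Scale so that $T=1$. Delete edges on which no positive fraction fits. Remove jobs that have an edge with $\alpha_e=p_e=0$, since they run for free. Define
$$b_e=\max\Big\{\alpha_e+p_e,\ \frac{p_e}{1-\alpha_e}\Big\},\qquad r_e=1-\frac{p_e}{b_e},$$
with $b_e=\alpha_e$ when $p_e=0$. Then
$$\alpha_e\le r_e\min\{1,b_e\},\qquad b_ex\le\alpha_e+p_ex\ \text{ whenever } 0<x\le1 \text{ and } \alpha_e+p_ex\le1. \tag{1}$$

Let $C=1+\phi=\phi^2$, and fix
$$\theta=10^{-6},\quad N=2\cdot10^9,\quad \omega=10^{-20},\quad \varepsilon=10^{-52},\quad \gamma=10^{-57},\quad \delta=10^{-62}.$$
Put $\nu=2N\varepsilon\omega=4\cdot10^{-63}$. An edge is *rigid* if $\alpha_e\ge0.9b_e$, *light* if $r_e\le\gamma$, and *medium* otherwise. By (1), no edge is both rigid and light.

**Design Objective.** Whenever $\mathrm{CLP}(1)$ is feasible, we want a schedule of makespan at most $C-\delta$.

## III. PROPOSED ALGORITHM

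Two examples show what the algorithm must handle.

**Example 1.** A job with setup 1 and no processing time is spread thinly over many hub machines. Each hub is filled with tiny setup-only jobs, each assigned to it to the extent $1/\phi$. The rest of each tiny job fills a private machine with $\alpha=0$ and $p=\phi^2$. The hub that receives the large job either keeps its tiny jobs, at load nearly $C$, or evicts one, which then takes time $C$ on its private machine. This kind of solution defeats the LP of [2]. It is infeasible for CLP, where a job can avoid its hub only if it has further machines to run on.

**Example 2.** Those further machines may be overloaded hubs, or the private machines of other evicted jobs. So we must evict selectively, and choose the overloaded machines so that they rarely obstruct one another.

### A. The Forest

Appendix A gives a polynomial-size LP implied by $\mathrm{CLP}(1)$. From its solution, Lemma 1 labels each job *robust* or *flexible*. It also provides thresholds $\beta_k\in[1/\phi,0.7]$, costs $c_e>0$ and times $t_e\ge0$ with
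$$\sum_k t_{mk}\le1,\qquad \sum_m \frac{t_{mk}}{c_{mk}}=d_k:=\begin{cases}1+\gamma/200,&k\text{ robust},\\ 1,&k\text{ flexible}.\end{cases}\tag{2}$$
We call $t_e/c_e$ the *share* of $e$. By Lemma 2, we may assume that the support of $t$ is a forest. Root each tree at a machine.

For a job $k$, let $\tau_k$, $\sigma_k$ and $a_k$ be the time, share and setup of its parent edge. The parent job of a machine $m$ is its *owner*. We write $t_m,s_m$ for the time and share of the owner's edge, and $\alpha_m,p_m,b_m,c_m$ for its other data. A root has $t_m=0$. The children of $m$ satisfy $\sum_k\tau_k\le1-t_m$.

A non-root machine is *thin* if $\alpha_m\ge0.9$ and $t_m\le0.1$. It is *full* if $t_m>0.9$. All other machines, including roots, are *ordinary*.

### B. First Stage

Each job $k$ runs a fraction $w_m$ on each child $m$ and finishes on its parent. If $m$ is not thin, set
$$w_m=\frac{s_m}{1-\beta_k},\qquad \ell_m=1+\phi t_m-(\alpha_m+p_mw_m).$$
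If $m$ is thin, set
$$v_m=1/b_m,\qquad \ell_m=(1-\alpha_m)/2+\phi t_m.$$
A thin machine is either *on*, with $w_m=v_m/2$, or *off*, with $w_m=0$. In all cases the owner uses time at most $1+\phi t_m-\ell_m$.

To decide which thin machines are on, we process the forest from the leaves up. Some nodes receive a set $E(\cdot)$ of *candidates*. These are thin machines in the node's subtree that could bear an overload.

*Batching.* Suppose we have weighted nodes, each with between 1 and $N$ candidates. Separate them into a *small* list, of weight below $\omega$, and a *large* list. Sort each list by nonincreasing weight and cut it into consecutive batches. A batch ends, and is *complete*, as soon as it has at least $N$ candidates. Thus every batch has fewer than $2N$ candidates, and only the last batch of a list can be incomplete. The candidates of a complete batch form a *pool*.

*At a job $k$.* Batch its risky children (defined next), with weights $v_m$. Call $k$ *open* if its parent edge is rigid, $\sigma_k\ge1/2$, and its large list is nonempty with no complete batch. In that case, taking the union and sum over the large list, set
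$$E(k)=\bigcup E(m),\qquad h_k=\sum s_m,\qquad g_k=a_kh_k/\beta_k.$$
Otherwise $k$ is *closed*, and $h_k=g_k=0$.

*At a thin machine $m$.* Batch its open children, with weights $a_k$. If the large list has a complete batch, then $m$ is *safe*. Otherwise let $E'=\bigcup E(k)$ and $\Gamma=\sum g_k$, both over the large list.

- If $\ell_m\ge\Gamma+\varepsilon$, then $m$ is safe.
- If $\Gamma\le\ell_m<\Gamma+\varepsilon$, then $m$ is *risky* and $E(m)=E'\cup\{m\}$.
- If $\ell_m<\Gamma$, then $m$ is risky and $E(m)=E'$.

Candidates that are neither pooled nor passed upward are discarded. Hence the pools are disjoint, and each set $E(\cdot)$ lies in one pool or meets none.

We will *choose* one candidate from each pool. Safe machines are always on. A risky machine $m$ is on exactly when $E(m)$ contains a chosen candidate. An open job $k$ is *active* if $E(k)$ contains one.

### C. Second Stage

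A job is *critical* if it is flexible, its parent edge is rigid, $\sigma_k\ge1/2$, and $\sigma_k+h_k\le\beta_k+\gamma$. Such a job is almost finished by its children. We may evict it from its parent and split its remainder over light edges.

Lemma 4 gives each critical job a set $S_k$ of machines and a probability vector $(q_{mk})_m$ on $S_k$. Write $q_k(Y)=\sum_{m\in Y}q_{mk}$ and $f_{mk}=\min\{1,b_{mk}\}$.

A pool member $Q$ is *crowded* if its critical children have $\sum\tau_k\ge1/2$.

- If $Q$ is crowded, Lemma 4 gives a set $Z_Q$ of its critical children. Its *territory* $Y_Q$ consists of $Q$ and the full children of the jobs in $Z_Q$.
- Otherwise $Z_Q=\emptyset$, and $Y_Q$ consists of $Q$ and the full children of all its child jobs.

Territories are disjoint. Put $\mu_Q=1$, and $\mu_m=\tau_ks_m$ for a full machine $m$ with owner $k$. For distinct pool members $Q,Q'$, define
$$W(Q,Q')=\sum_{k\in Z_Q}\tau_k\,q_k(Y_{Q'}),\qquad D(Q,Q')=\sum_{k\in Z_Q}\ \sum_{m\in S_k\cap Y_{Q'}}f_{mk}\,\mu_m.$$
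Here $W$ measures what $Q$ loses if its jobs may not enter $Y_{Q'}$, and $D$ measures the burden on $Q'$ if they may. Let
$$G(Q,Q')=\min\{W(Q,Q'),D(Q,Q')\}+\min\{W(Q',Q),D(Q',Q)\}.$$

> **Algorithm 1** (target makespan 1)
>
> 1. Solve the LP of Appendix A, and reject the target if it is infeasible. Build the forest, the pools, and the sets $S_k$ and $Z_Q$.
> 2. Using Lemma 5, choose one candidate per pool so that each chosen $Q$ has $\sum_{Q'\ne Q\text{ chosen}}G(Q,Q')\le\theta$.
> 3. For each chosen $Q$ and $k\in Z_Q$, mark as *blocked for $k$* the machines of $Y_Q$, and those of $Y_{Q'}$ for each other chosen $Q'$ with $W(Q,Q')\le D(Q,Q')$.
> 4. On each machine $m$, reserve time $R_m=500\gamma\sum_k f_{mk}$. The sum is over the jobs of step 3 for which $m\in S_k$ is not blocked.
> 5. On each full machine $m$, multiply $w_m$ by $1-R_m-\delta$. For each job $k$, let $\xi_k=\sum s_m(R_m+\delta)$, summed over its full children.
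> 6. *Evict* each job of step 3 that has $\xi_k\le\gamma$ and $q_k(\text{blocked})\le1/2$.
> 7. Run the fractions $w_m$. An evicted job also runs a fraction $16\gamma q_{mk}$ on each unblocked $m\in S_k$. Every other job finishes on its parent.

### D. Connecting to Action Erasure Channels

Apart from the integrality of pulls, the batch scheduling program of [1] is the case $\alpha_{mk}=\alpha_m$ and $p_{mk}=4^i$. There, one ordering of the agents identifies a good half for every leftover action. On unrelated machines, each job has its own machines with small setups, and some of them have no room. Steps 2–6 find a usable half for enough jobs to relieve every crowded chosen machine.

## IV. MAKESPAN ANALYSIS

We state five lemmas and then combine them. Subscripts are dropped when the edge or job is clear.

**Lemma 1.** *If $\mathrm{CLP}(1)$ is feasible, so is the LP of Appendix A. From a solution of that LP, one can compute data satisfying (2) such that every edge has*
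$$c\ge0.8b,\qquad p\le(1-\beta)\,c\,(C-\alpha). \tag{3}$$
*Moreover, $\alpha=\phi\beta c$ on rigid edges, and $\alpha\le0.91\phi\beta c$ on all other edges.*

The proof is in Appendix A. The remaining proofs are in Appendix B.

**Lemma 2.** *Given positive costs and times with machine loads at most 1, one can find in polynomial time new times with loads at most 1 and the same total share for each job. Their support is a forest within the old support.*

**Lemma 3.** *Choose any one candidate per pool. Reduce the fractions on the children of each job $k$ by a total of $\xi_k/(1-\beta_k)$, where $0\le\xi_k\le16000\gamma$. There are allowances $A_k\in[\tau_k,\,1.0001\phi\tau_k]$ such that:*

*(a) Job $k$ finishes on its parent within time $A_k+2\phi\tau_k\xi_k$. If $k$ is not critical, this bound improves by $\gamma\tau_k/200$.*

*(b) A non-root machine that is not thin has $\ell_m\ge0.1(1-t_m)$.*

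*(c) On a thin machine $m$ that is on, the owner's time plus the children's allowances is at most*
$$C+5\nu-\phi\Big(1-t_m-\sum_{k\text{ child of }m}\tau_k\Big).$$
*If $m$ is not chosen, this bound improves by $\varepsilon$.*

*Proof Sketch.* Turning a risky machine off costs its grandparent at most $\varepsilon$ per candidate, and this rate does not grow along the tree. The one member selected in a complete batch saves far more than a batch costs. Only chosen machines can be left without slack.

**Lemma 4.** *One can compute sets $S_k$ and probability vectors $q_k$ for the critical jobs with the following properties. Each $S_k$ uses only light edges and contains no full child of $k$, and*
$$q_{mk}\le30\min\{1,1/b_{mk}\},\qquad \sum_{k:\,m\in S_k}f_{mk}\le31. \tag{4}$$
*For each crowded $Q$, one can compute $Z_Q$ with*
$$\sum_{k\in Z_Q}\tau_k\big(1-2q_k(Y_Q)\big)\ge1/16. \tag{5}$$

*Proof Sketch.* With constant probability, a flexible job runs almost entirely on light edges, each for time at most 1. Its own full children cannot carry all of this work. This is where the job configuration LP excludes Example 1.

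**Lemma 5.** *Consider disjoint pools of size at least $N$, and symmetric nonnegative weights $G$ with row sums at most $\Lambda\le N\theta/16$. In expected polynomial time, one can choose one element per pool so that each has total weight at most $\theta$ to the other chosen elements.*

**Theorem 1.** *If the LP of Appendix A is feasible, Algorithm 1 runs in expected polynomial time and returns a schedule of makespan at most $C-\delta$.*

*Proof Sketch.* Reserves are of order $\gamma$. Ordinary machines and unchosen thin machines have room for them, and full machines pass the cost upward. A crowded chosen machine evicts a constant amount of load. Any other chosen machine saves $\gamma/500$, which exceeds the burden on its territory.

**Theorem 2.** *The job configuration LP has integrality gap at most $1+\phi-10^{-62}$. The scheduling problem has a $(1+\phi-10^{-63})$-approximation in expected polynomial time.*

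## V. CONCLUSION

We showed that splittable jobs with setups on unrelated machines can be scheduled within a factor strictly below $1+\phi$, by rounding the relaxation proposed in [2]. The first stage confines overloads to machines that can be picked from large pools. The second relieves them by splitting small remainders over light edges. The exact integrality gap remains open. It is at least 2, since for $p=0$ the relaxation is the assignment LP of [3].

## APPENDIX A: LINEAR PROGRAM FORMULATION

The nonnegative variables are $u_e$ for rigid edges, $y_e,y'_e$ for other edges, and $z_k,z'_k$ for jobs. For each job $k$, with sums over its edges, we require
$$\sum u_e+z_k+z'_k=1,$$
$$\sum y_e=z_k,\qquad \sum_{e\text{ light}}y_e\ge0.9z_k,\qquad b_ey_e\le z_k\ \text{ for each non-rigid } e,$$
$$\sum y'_e=z'_k,\qquad \sum_{e\text{ medium}}y'_e\ge0.1z'_k.$$
Let $t^0_e=\alpha_eu_e$ on rigid edges and $t^0_e=b_e(y_e+y'_e)$ on other edges. For each machine we require $\sum_kt^0_{mk}\le1$.

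**Proof of Lemma 1.** Map each configuration $x$ to a point as follows, with unmentioned variables set to zero.

- If $x$ uses a rigid edge, set $u_e=1$ for one such edge.
- Otherwise, if light edges carry at least $0.9$ of $x$, set $z=1$ and $y=x$.
- Otherwise, set $z'=1$ and $y'=x$.

By (1), this point satisfies the job constraints, and $t^0$ is at most the configuration's time on every machine. Averaging over a CLP solution proves feasibility.

Now take any LP solution, and let $U=\sum u_e$ for a given job. We choose its threshold and costs by this table.

| Case | $\beta$ | Rigid $c$ | Light $c$ | Medium $c$ |
|---|---|---|---|---|
| $U\ge0.7$ | $9/(8\phi)$ | $8\alpha/9$ | $1.28b$ | $1.28b$ |
| $U<0.7$ | $1/\phi$ | $\alpha$ | $b$ | $(1-\gamma/2)b$ |

The claims about $\alpha$, and $c\ge0.8b$, are immediate. We check the second part of (3).

A rigid edge has $p\le0.1b\le0.3\cdot0.8b\cdot\phi$, which suffices. A non-rigid edge in the first row has
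$$(1-\beta)c(C-\alpha)\ge0.384\,C\,b\,(1-\alpha)\ge p.$$
In the second row, $1-\beta=1/C$ and $\alpha\le r$. It therefore suffices to show $c(1-r/C)\ge(1-r)b$. This is clear for light edges. For medium edges it follows from $r>\gamma$ and $1/2+1/C<1$.

In the first row, the job's total share under $t^0$ is
$$9U/8+(1-U)/1.28>1.02.$$
In the second row it is at least $1+\gamma z'/20$. Call the job robust if $U\ge0.7$ or $z'\ge0.1$, and flexible otherwise. Scaling down each job's times gives (2). ∎

Note that a flexible job has $z>0.2$, $\beta=1/\phi$, and $c=b$ on its light edges.

## APPENDIX B: MISSING PROOFS

### A. Proof of Lemma 2

Take a vertex of the polytope given by the job equalities and machine inequalities on the old support. As in [3], each component of its support has at most as many edges as nodes, and so has at most one cycle.

On a cycle, there is an alternating perturbation that preserves all job shares and all machine loads except possibly one. Choose its sign so that this last load does not increase. Apply it until an edge vanishes. ∎

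### B. Proof of Lemma 3

**Step A: time on children.** Let $m$ be a non-root machine that is not thin. By (3), its owner uses time at most
$$\alpha_m+(C-\alpha_m)t_m=1+\phi t_m-(1-\alpha_m)(1-t_m).$$
This proves (b) when $\alpha_m<0.9$.

Otherwise $t_m>0.1$. Since $p_m\le0.1b_m$, $c_m\ge0.8b_m$ and $1-\beta\ge0.3$, the time is at most $1+0.42t_m$. Hence $\ell_m>0.1$, and (b) follows.

Now let $m$ be thin. Using $c_m\ge0.8b_m$ and $\phi\beta c_m\ge\alpha_m$, we get
$$s_m\le1.25t_mv_m\le\ell_mv_m,\qquad \frac{s_m}{\beta}\le\frac{\phi t_m}{\alpha_m}\le\ell_m. \tag{6}$$
The last inequality holds because $\phi t_m/\alpha_m\le1/2$.

**Step B: an invariant.** Every risky machine and every open job has between 1 and $N$ candidates, and
$$\ell_m\le\varepsilon|E(m)|,\qquad g_k\le a_k\varepsilon|E(k)|. \tag{7}$$
We argue by induction from the leaves. For an open job, (6) gives $g_k\le a_k\sum\ell_m$ over its large list, which proves the claim.

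For a risky machine, $|E'|<N$, and $a_k\le1$ gives $\Gamma\le\varepsilon|E'|$. Both risky cases then satisfy (7). In the last case, $E'$ is nonempty because $\Gamma>\ell_m>0$.

**Step C: the loss of a job.** Before the reduction by $\xi_k$, define
$$\lambda_k=\sum_{m\text{ child of }k}\big(s_m-(1-\beta)w_m\big).$$
A child that is not thin contributes zero. A thin child contributes $s_m$ when off, and at most $s_m-0.15v_m\le0$ when on.

By (6) and (7), the shares in a batch sum to at most $2N\varepsilon$ times its largest weight. A complete batch has one machine on. Its saving $0.15v_m$ covers the shares of the next batch. So the small list contributes at most the shares of its first batch, which total at most $\nu$.

In the large list, each batch has total share at most $2N\varepsilon$, and each complete batch saves at least $0.15\omega>4N\varepsilon$. The list therefore contributes at most zero if it has a complete batch. Otherwise it contributes at most its total share, which is at most $N\varepsilon$. Hence:

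- In all cases, $\lambda_k\le N\varepsilon+\nu$.
- If the parent edge is rigid and $\sigma_k\ge1/2$, then $\lambda_k\le h_k+\nu$.
- If $k$ is active, then $\lambda_k\le N\varepsilon+\nu-0.15\omega\le-0.14\omega$.

**Step D: time on the parent.** Let $c,p,b$ refer to the parent edge of $k$, and put
$$\rho=\sigma_k+\lambda_k+\xi_k-(d_k-1).$$
By (2), $\rho\le1$, and the fraction left after the reduction is $(\rho-\beta)^+/(1-\beta)$. The time $F$ on the parent is zero if $\rho\le\beta$. Otherwise $F=a_k+p(\rho-\beta)/(1-\beta)$, and
$$F\le0.91\phi c\rho\quad\text{(non-rigid edge)},\qquad F\le\phi c\,\frac{\rho+\beta}{2}\le\phi c\rho\quad\text{(rigid edge)}. \tag{8}$$
The first bound is linear in $\rho$. It holds at $\rho=\beta$ by Lemma 1, and at $\rho=1$ because $a_k+p\le b\le1.25c$. The second bound uses $a_k=\phi\beta c$ and $p/(1-\beta)\le b/3\le\phi c/2$.

Define
$$A_k=\phi\tau_k(1+2\nu)+\begin{cases}-0.1\omega a_k,&k\text{ active},\\ g_k,&\text{otherwise}.\end{cases}$$
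When $\sigma_k\ge1/2$, we have $c\le2\tau_k$ and $\phi c\ge\tau_k$. In particular, an open job has $a_k\le2\phi\tau_k$. With (7), this gives the stated range of $A_k$.

We prove (a) in four cases.

1. If $\sigma_k<1/2$, then $\rho<\beta$ and $F=0$.
2. If $\sigma_k\ge1/2$ and the edge is not rigid, then $F\le0.92\phi\tau_k$ by (8), while $A_k\ge\phi\tau_k$.
3. If $k$ is active, then
$$F\le\phi c(\sigma_k+\xi_k-0.14\omega)\le A_k+2\phi\tau_k\xi_k-0.04\omega\tau_k.$$
4. Otherwise let $\bar\rho=\sigma_k+h_k+\nu+\xi_k\ge\rho$. Since $\phi ch_k=g_k$, we have
$$F\le\phi c\bar\rho\le A_k+2\phi\tau_k\xi_k.$$
If $k$ is robust, then $\rho\le\bar\rho-\gamma/200$. If $k$ is flexible but not critical, then $\bar\rho>\beta+\gamma$, and (8) gives $F\le\phi c(\bar\rho-\gamma/2)$. Either way, we save at least $\gamma\tau_k/200$.

**Step E: thin machines.** Let $m$ be thin and on. The first terms of its children's allowances sum to at most $\phi\sum\tau_k+4\nu$.

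In its small list, each complete batch has an active job. By (7), that job's saving $0.1\omega a_k$ covers the charges $g$ of the next batch. So the small list adds at most $\nu$.

Let $X$ be the contribution of the large list. The total in (c) is at most
$$C+5\nu-\phi\Big(1-t_m-\sum\tau_k\Big)+X-\ell_m.$$
Each large batch has charges at most $2N\varepsilon$, and each active large job saves at least $0.1\omega^2>4N\varepsilon+\varepsilon$. Thus $X\le-\varepsilon$ if there is a complete large batch. The same holds if $m$ is risky and not chosen, since then one of its large jobs is active.

In the remaining cases $X\le\Gamma$. If $m$ is safe, then $\ell_m\ge\Gamma+\varepsilon$. If $m$ is chosen, then $m\in E(m)$, so $\ell_m\ge\Gamma$. This proves (c). ∎

### C. Proof of Lemma 4

Let $k$ be critical, and consider the variables $y,z$ of the LP solution. If $m$ is a full child of $k$ on a light edge, then $s_m=t_m/b_m>0.9/b_m$. Therefore
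$$y_{mk}\le z_k/b_m\le z_ks_m/0.9.$$
The children's shares sum to $1-\sigma_k\le1/2$, so these edges carry $y$-mass at most $5z_k/9$. The other light edges carry at least $(0.9-5/9)z_k>1/15$.

Keep only those other light edges, and scale their mass to $1/15$ for each critical job. Apply Lemma 2 with costs $b_e$ and times $b_ey_e$, and root the new forest at machines.

If a job has share at least $1/30$ on its new parent, let $S_k$ be that machine alone. Otherwise let $S_k$ be its new children. Let $q_k$ be the shares on $S_k$, normalized to sum to one.

These shares total at least $1/30$, and each is at most $\min\{1,1/b_e\}$. This gives the first part of (4). For a job that selects its new parent, $b_e$ is at most 30 times its time there, so such jobs contribute at most 30 to a machine. At most one other job selects that machine, and it contributes at most 1. This gives the second part.

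Now let $Q$ be crowded. Include each critical child in $Z_Q$ independently with probability $1/4$. The set $S_k$ contains no full child of $k$. It also excludes $Q$, because that edge is rigid. Hence, given $k\in Z_Q$, the expectation of $q_k(Y_Q)$ is at most $1/4$.

The left side of (5) therefore has expectation at least $\frac12\cdot\frac14\cdot\frac12=\frac1{16}$. It is a quadratic polynomial in the inclusion indicators, so the method of conditional expectations finds a suitable $Z_Q$. ∎

### D. Proof of Lemma 5

Keep exactly $N$ elements in each of the $n$ pools, and sample one uniformly from each. While some chosen element has weight above $\theta$ to the others, perform the following step. Take the first such element $Q$, draw a partner $Q'$ among the other chosen elements with probability proportional to $G(Q,Q')$, and resample both pools.

The *record* of the first $j$ steps lists, for each pool and in order, the pairs $(Q,Q')$ of the steps involving it. Fix a possible record. The $i$-th entry of a pool's list prescribes that pool's $i$-th sample. If this sample has the role of $Q$, the entry also prescribes the partner drawn for it.

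Each of these $3j$ draws occurs at most once in a run. Given the past, a sample has its prescribed value with probability $1/N$. A partner draw yields the prescribed pair with probability at most $G(Q,Q')/\theta$. So the record has probability at most
$$\prod_{\text{steps}}\frac{G(Q,Q')}{\theta N^2}. \tag{9}$$

To sum (9), we encode records with a stack. Visit the pools in order, and repeat the following.

- If the stack is empty, push the first unread step of the current pool. If there is none, advance to the next pool.
- Otherwise, the top step was pushed from one of its two pools. If it is also the first unread step of its other pool, pop it and mark it read in both lists. If not, push the first unread step of that other pool.

Steps higher on the stack occurred strictly earlier, so each step is pushed once and popped once. A pop needs a nonempty stack and an advance needs an empty one. Thus the operations form a binary word of length $2j+n$. This word and the pushed pairs determine the record.

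At each push, one pool of the pair is already determined. The factors in (9) of all pairs meeting a given pool sum to at most $2\Lambda/(\theta N)\le1/8$. The probability of at least $j$ steps is therefore at most
$$2^{2j+n}\,8^{-j}=2^{n-j}.$$
The expected number of steps is at most $n+1$. ∎

### E. Proof of Theorem 1

**The choice in step 2.** Territories are disjoint, so $\sum_{Q'}W(Q,Q')\le1$. Also $\sum_{m\in Y_Q}\mu_m<3$, so (4) gives $\sum_{Q'}D(Q',Q)\le93$. The row sums of $G$ are at most $94\le N\theta/16$, and Lemma 5 applies. All other steps take polynomial time, with arithmetic in $\mathbb Q(\sqrt5)$.

The blocking rule charges each ordered pair of chosen candidates the smaller of $W$ and $D$. Thus every chosen $Q$ satisfies
$$\sum_{k\in Z_Q}\tau_kq_k(\text{blocked})\le\sum_{k\in Z_Q}\tau_kq_k(Y_Q)+\theta, \tag{10}$$
$$\sum_{m\in Y_Q}\mu_mR_m\le500\gamma\theta. \tag{11}$$
By (4), $R_m\le15500\gamma$, and hence $\xi_k\le16000\gamma$. So Lemma 3 applies. In particular, each job uses at most $1.001\phi\tau_k$ on its parent.

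**All jobs finish.** Only evicted jobs need checking. Such a job is critical and has $\xi_k\le\gamma$. Steps C and D of the proof of Lemma 3 give $\rho\le\beta_k+3\gamma$. Its unfinished fraction is at most $3C\gamma<8\gamma$, and step 7 supplies at least $8\gamma$.

By (1) and (4), its piece on $m\in S_k$ takes time at most
$$\gamma f_{mk}+480\gamma f_{mk}\le500\gamma f_{mk}.$$
So all second-stage pieces on $m$ fit within $R_m$.

It remains to bound the loads.

**Ordinary machines and thin machines that are off.** A non-root ordinary machine has $\ell_m\ge0.01$, so its load is at most
$$1+\phi t_m-0.01+1.001\phi(1-t_m)+R_m<C-\delta.$$
A root, or a thin machine that is off, has load at most $1.001\phi+R_m$.

**Full machines.** Let $\pi=p_mw_m$ before step 5, and let $\kappa=R_m+\delta<1/2$. By Lemma 3(b), $0.001\phi(1-t_m)\le\ell_m/2$. Also $\ell_m+\pi=1+\phi t_m-\alpha_m>1$. The load is at most
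$$C-\ell_m/2-\kappa\pi+R_m\le C-\kappa(\ell_m+\pi)+R_m\le C-\delta.$$

**Thin machines that are on but not chosen.** By Lemma 3, the load is at most
$$C+5\nu-\varepsilon+(32000\phi+15500)\gamma\le C+5\nu-0.3\varepsilon<C-\delta.$$

**Chosen machines that are not crowded.** Let $Q$ be one. Since $t_Q\le0.1$, its noncritical children's times and its unused capacity in (2) total at least $0.4$. Lemma 3 therefore saves at least $0.4\gamma/200=\gamma/500$.

The full children of all its child jobs lie in $Y_Q$. Hence (11) gives
$$R_Q+2\phi\sum_{k\text{ child of }Q}\tau_k\xi_k\le1620\gamma\theta+4\delta.$$
The load is at most
$$C+5\nu-0.002\gamma+0.00162\gamma+4\delta=C-32\delta.$$

**Chosen machines that are crowded.** By (5), (10) and Markov's inequality, the jobs of $Z_Q$ with $q_k(\text{blocked})\le1/2$ have total $\tau$ at least $1/16-2\theta$. By (11), the jobs of $Z_Q$ with $\xi_k>\gamma$ have total $\tau$ at most $500\theta+2\delta/\gamma$.

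So the evicted jobs have total $\tau$ above $0.06$. Each frees its whole allowance $A_k\ge\tau_k$. The load is at most
$$C+5\nu+70000\gamma-0.06<C-\delta.$$
This covers every machine. ∎

### F. Proof of Theorem 2

The gap bound follows from Lemma 1 and Theorem 1 by scaling.

For the algorithm, let $L=\max_k\min_m(\alpha_{mk}+p_{mk})$. The case $L=0$ is trivial. Every job places a fraction of at least $1/M$ somewhere, so $L/M\le\mathrm{OPT}\le KL$.

Try the targets $T=(L/M)(1+\delta/6)^i$ for $i=0,1,\dots$ Every $T\ge\mathrm{OPT}$ is accepted. Hence the first accepted target is at most $(1+\delta/6)\mathrm{OPT}$, and it is reached after $O(\log(2KM))$ trials. The resulting makespan is at most
$$(C-\delta)(1+\delta/6)\,\mathrm{OPT}\le(C-\delta/2)\,\mathrm{OPT}.\qquad∎$$
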